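\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Id}{{\bf I}}
\newcommand{\val}{\operatorname{val}}

\title{Inverse source problem in an unweighted random network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when time records at a set $O$ of nodes determine the positions and
signals of $k$ sources forcing a graph wave equation with known initial state.
On any graph, a rank condition is necessary and sufficient. Our main result
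reduces this condition to connectivity for the Erd\H os--R\'enyi process on $N$
nodes with unit weights. With probability tending to one, throughout the range
where the mean degree $\bar d$ exceeds a given diverging sequence and the edge
density is at most $1/2$, the following holds for all $O$ and all
$2k\le c\min(\bar d,\log N)$, with $c>0$ an absolute constant: $O$ identifies
$k$ sources if and only if any $2k$ nodes are joined to $O$ by $2k$ disjoint
paths. In particular, with probability tending to one, every pair of nodes
identifies a single source exactly from the moment the minimum degree reaches
two, up to density $1/2$.
\end{abstract}

\section{Introduction}

Small oscillations of a power grid or of a fluid network are commonly described
by a wave equation whose spatial operator is the graph Laplacian. A faulty
device acts on this equation as a force concentrated at one node. Since few
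nodes carry sensors, one wants to know which sets of sensors determine where
the faults are and what they emit.

Caputo, Hamdi and Knippel \cite[Theorem 4.3]{CHK} proved that two nodes
determine one source under several hypotheses. The Laplacian has simple
spectrum, the two nodes form a strategic set, the signal stops before the final
time, one of its Fourier coefficients is nonzero, and $\binom N2$ matrices of
order $N-2$ are invertible. They showed that a joint (a cut vertex) can destroy
the last hypothesis, and they observed numerically that it holds when sensors
are placed on all sides of the joints. Caputo and Hamdi \cite{CH} later allowed
damping, multiple eigenvalues and many sources. Their uniqueness theorem for
dominantly absorbent sets uses sensors on at least half of the nodes. Moradifam
and Waite \cite{MW} recently used zero forcing sets to recover initial data or
wave speeds.

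In control theory, recovering an unknown input is the problem of left
invertibility, which is decided by the rank of a transfer matrix \cite{SM}; see
\cite{PMV} for sparse inputs. For \emph{generic} coefficients, van der Woude
\cite{vdW} proved that this rank is a maximum number of disjoint paths.
Pasqualetti et al.\ \cite{PBB,PDB} and Kahl, Weber and Kschischo \cite{KWK}
derived structural conditions of this kind for identifying attacks and sparse
errors. Van Waarde, Tesi and Camlibel \cite{vWTC} studied the stronger
requirement of full rank for \emph{all} coefficients. A generic result does not
decide the case of unit weights, which is the case of the examples in
\cite{CHK,CH}. There the path condition is in fact insufficient: on the cycle
of length four, sensors at two opposite nodes cannot tell the other two nodes
apart. For unweighted random graphs, O'Rourke and Touri \cite{OT} proved
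controllability. By duality that property concerns the recovery of an initial
state rather than of a force.

In this article, we first replace the hypotheses of \cite{CHK} by a necessary
and sufficient condition, valid for any graph and for $k$ sources (Theorem
\ref{criterion}). This step adapts classical system inversion. Our main
contribution is Theorem \ref{main}. It shows that, with high probability, the
path condition is exact for \emph{unweighted} random graphs of diverging mean
degree $\bar d$ and density at most $1/2$. The statement holds simultaneously
for all sensor sets, all positions of $k$ sources with
$2k\le c\min(\bar d,\log N)$, and all square integrable signals. It includes
graphs far below the connectivity threshold. It proves the placement rule of
\cite{CHK} for these graphs and, for fixed $k$, gives the exact time at which
any $2k$ sensors suffice. Fewer than $2k$ sensors never suffice. To our
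knowledge, no result of this kind was available for unit weights.

The proof shows that, near the sensors and the sources, a long block of Taylor
coefficients of the resolvent is almost uniformly distributed modulo a large
prime. This randomness takes the place of generic weights. The Fourier estimate
comes from Babai, Nisan and Szegedy \cite{BNS}. Kolaitis and Kopparty \cite{KK}
applied it to subgraph counts, and DeMarco, Kahn and Redlich \cite{DKR} extended
that application to sparse graphs by a two-step exposure, which we also use.

Section 2 sets up the model and three technical lemmas. Section 3 estimates the
probability that one minor vanishes. Section 4 contains the identifiability
theorems and their consequences for the choice of observation nodes. Section 5
gives a direct localization test, and section 6 concludes.

\section{Mathematical modelling and technical results}

Let $G$ be a simple graph, not necessarily connected, on $V=\{1,\dots,N\}$.
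With $\delta_u$ the coordinate vectors, its Laplacian is
\[
\Delta=\sum_{e\in G}\Delta_e,\qquad
\Delta_{\{u,v\}}=-(\delta_u-\delta_v)(\delta_u-\delta_v)^\top .
\]
For $T>0$, the state $X=(x_1,\dots,x_N)^\top$ solves
\begin{equation}\label{weq}
\ddot X-\Delta X=f\quad\text{in }(0,T),\qquad X(0)=X_0,\quad \dot X(0)=X_1 .
\end{equation}
For $2\le 2k\le N$, the admissible set $\mathcal A_k$ consists of the forces
$f\in L^2(0,T;\R^N)$ with at most $k$ nonzero components. The records at
$O\subset V$ are the functions $x_i$, $i\in O$, on $(0,T)$.

\begin{definition}
The set $O$ \emph{identifies $k$ sources} if, for given $X_0,X_1$, the records
at $O$ determine $f\in\mathcal A_k$. It is \emph{strategic} if no eigenvector of
$\Delta$ vanishes on $O$.
\end{definition}

\begin{definition}
Let $|I|=|J|$. A \emph{linkage} from $I$ to $J$ is a family of $|I|$
node-disjoint paths, each going from a node of $I$ to a node of $J$. Paths of
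length zero are allowed. If a linkage exists, $I$ and $J$ are \emph{linked}.
\end{definition}

We write $M_{IJ}$ for the submatrix with rows $I$ and columns $J$, and set
\[
R(z)=(z\Id-\Delta)^{-1},\qquad
D_{IJ}(z)=\det(z\Id-\Delta)_{V\setminus J,\,V\setminus I}.
\]
For an invertible matrix $M$ indexed by $S$, Jacobi's identity reads
\begin{equation}\label{jacobi}
\det M\cdot\det(M^{-1})_{IJ}=\pm\det M_{S\setminus J,\,S\setminus I}.
\end{equation}
Thus $D_{IJ}\equiv0$ if and only if $\det R_{IJ}\equiv0$.

\begin{lemma}\label{linkage}
Let $I,J\subset S$ with $|I|=|J|$.
\begin{enumerate}
\item Let $M$ be a symmetric matrix over a field, indexed by $S$, and consider
the graph of its nonzero off-diagonal entries. If this graph has no linkage
from $I$ to $J$, then $\det M_{S\setminus J,S\setminus I}=0$. If it has exactly
one and all principal minors of $M$ are nonzero, then this determinant is
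nonzero.
\item Let $\Gamma$ be a forest on $S$, and let $E$ be an inclusion-minimal set
of additional edges such that $I$ and $J$ are linked in $\Gamma+E$. Then the
linkage in $\Gamma+E$ is unique.
\end{enumerate}
\end{lemma}

The second lemma is a power series version of the Schwartz--Zippel lemma.

\begin{lemma}\label{smallball}
Let $q\ge16$ be prime. Let $P$ be a polynomial in $n$ variables over
$\mathbb F_q[[\zeta]]$, of degree at most two in each variable and not divisible
by $\zeta$. If the coefficients of the series $\Theta_1,\dots,\Theta_n$ are
independent and uniform in $\mathbb F_q$, then for every integer $w\ge1$,
\[
\Pp\big(P(\Theta)\equiv0 \bmod \zeta^w\big)\le(1+4q^{-1/4})^n\,q^{-w/4}.
\]
\end{lemma}

The third is the generalized inner product bound of \cite{BNS,KK}, with its
dependence on $q$ made explicit.

\begin{lemma}\label{gip}
Let $\xi^1,\dots,\xi^s$ be independent and uniform in $\{0,1\}^\kappa$, let $q$
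be prime, and let
$\phi=\alpha\sum_{j=1}^\kappa\xi^1_j\cdots\xi^s_j+\sum_{i=1}^s\phi_i$. Here
$\alpha\in\mathbb F_q\setminus\{0\}$, and $\phi_i$ is an $\mathbb F_q$-valued
function that does not depend on $\xi^i$. Then
\[
|\Ee\exp(2\pi\mathrm i\,\phi/q)|\le\exp(-8\kappa\,4^{-s}q^{-2}).
\]
\end{lemma}

\noindent{\bf Proofs.} The three lemmas are proved in the appendix.

\section{Reduced problem}

Let $G(N,p)$ be the random graph in which pairs are edges independently with
probability $p$. In all probabilistic statements, $N\ge N_0$ and $d\ge d_0$,
where $N_0$ and $d_0$ are sufficiently large absolute constants. The parameter
$d$ will be comparable to the mean degree. We often use Chernoff's bound: a
binomial variable of mean $\mu$ is at most $\mu/2$ with probability at most
$\exp(-\mu/8)$. Put
\[
\beta=\frac1{200},\qquad
h=\Big\lfloor\frac{2\beta\log N}{\log d}\Big\rfloor,\qquad
w=\Big\lfloor\frac{\beta\log N}{32}\Big\rfloor,\qquad
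\kappa=\lceil N^{\beta/2}\rceil ,
\]
so that $d^h\le N^{2\beta}<d^{h+1}$. Fix a prime
$q\in[N^{\beta/16},2N^{\beta/16}]$.

For $K\subset V$, let $B$ be the set of nodes at distance at most $h$ from $K$.

\begin{definition}\label{regular}
The set $K$ is \emph{regular} if $|K|\le\log^3N$, $|B|\le N/4$, and there are
disjoint sets $A\subset K$ and $Y\subset V$, with $K\subset A\cup Y$, such that:
\begin{enumerate}
\item[(R1)] The nodes of $Y$ are at distance less than $h$ from $K$, their
neighbors lie in $A\cup Y$, and the edges meeting $Y$ form a forest.
\item[(R2)] For each $a\in A$ there is a set $L_a$ of nodes at distance $h$ from
$K$ with $d|L_a|\ge N^\beta$, such that $(\Delta^h)_{ua}=1$ and
$(\Delta^h)_{ub}=0$ for all $u\in L_a$ and $b\in A\setminus\{a\}$.
\end{enumerate}
\end{definition}

If $h=0$, every set of at most $\log^3N$ nodes is regular: take $A=K$,
$Y=\emptyset$ and $L_a=\{a\}$.

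In the rest of this section, $K$ is fixed and $G=G(N,p)$ with $d/N\le p\le1/2$.
By breadth-first search from $K$, expose the pairs having an end at distance
less than $h$ from $K$. Call this information $\mathcal E$. It determines $B$
and the vectors $\Delta^j\delta_a$ for $a\in K$, $j\le h$, which are supported
in $B$. Hence it determines whether $K$ is regular. We condition on a value of
$\mathcal E$ for which $K$ is regular, and fix $A$, $Y$ and the $L_a$.

The unexposed pairs are still edges independently with probability $p$. We
generate them in two steps. Each is a \emph{candidate} with probability $2p$,
and each candidate is kept according to a fair coin.

\begin{lemma}\label{paths}
Let $a,b\in A$ and $w\le s<2w$. With probability at least
$1-\exp(-N^{\beta/2})$, the candidates contain $\kappa$ paths of length $s$ from
$L_a$ to $L_b$ whose interior nodes are all distinct and lie outside $B$. When
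$a=b$, the two ends of a path may coincide.
\end{lemma}

\begin{pf}
Fix a set $C$ of at most $2w\kappa$ nodes. We look for one path whose interior
avoids $B\cup C$. Choose disjoint sets $V_1,V_2$ outside $B\cup C$, each with at
least $N/3$ nodes. Put
\[
n^*=\lfloor N/(24w)\rfloor,\qquad n_0=|L_a|,\qquad
n_i=\min(n^*,\lceil dn_{i-1}/8\rceil).
\]
Then $dn_i\ge N^\beta$ for all $i$. Also $n_{s-1}=n^*$, because
$(d/8)^{w-1}\ge N$ when $d_0$ is large.

Starting from $U_0=L_a$, we choose for $i=1,\dots,s-1$ a set $U_i$ of $n_i$
unused nodes, each joined to $U_{i-1}$ by a candidate. We search in $V_1$ for
$i\le s-2$ and in $V_2$ for $i=s-1$. At each step at least $N/4$ nodes are
available, and the pairs examined are new. Each available node qualifies
independently with probability
$1-(1-2p)^{n_{i-1}}\ge\frac12\min(1,2pn_{i-1})$. The mean number of qualifying
nodes is therefore at least $\min(N/8,dn_{i-1}/4)$, and the step fails with
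probability at most $\exp(-N^\beta/32)$.

The pairs between $U_{s-1}\subset V_2$ and $L_b$ have not been examined. The
probability that none is a candidate is at most
$\exp(-2pn^*|L_b|)\le\exp(-N^\beta/(13w))$. Thus a path exists except with
probability at most $\exp(-N^\beta/\log N)$. There are
$\exp(O(N^{\beta/2}\log^2N))$ sets $C$. With the stated probability a path
exists for every $C$, and we select $\kappa$ paths greedily.
\end{pf}

For $a\le b$ in $A$ and $s\ge0$, define
\[
\sigma^s_{ab}=(\Delta^{2h+s})_{ab}=y_a^\top\Delta^sy_b\pmod q,
\qquad y_a=\Delta^h\delta_a .
\]
Let $\sigma^-$ collect these residues for $0\le s<w$, and let $\sigma^+$ collect
them for $w\le s<2w$.

\begin{lemma}\label{uniform}
The law of $(\sigma^-,\sigma^+)$ is within total variation distance
$\exp(-N^{\beta/5})$ of the law obtained by replacing $\sigma^+$ with an
independent uniform vector.
\end{lemma}

\begin{pf}
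Consider a linear form $\phi=\sum\alpha^s_{ab}\sigma^s_{ab}$ over $\mathbb F_q$
with a nonzero coefficient on $\sigma^+$. Choose $\alpha^s_{ab}\ne0$ with $s$
maximal. Expose the candidates and suppose that the paths of Lemma \ref{paths}
exist. Fix all coins except those on these paths. Let $\xi^i_j$ be the coin of
the $i$th edge of the $j$th path, and say that this edge has class $i$.

The vectors $y_{a'}$ are fixed by $\mathcal E$. Expand $\sigma^{s'}_{a'b'}$,
$s'\le s$, into the terms
$y_{a'}^\top\Delta_{e_1}\cdots\Delta_{e_{s'}}y_{b'}$, each multiplied by the
indicators of its edges. Consider a nonzero term involving all $s$ classes.
Then $s'=s$ and each class occurs once. The edges $e_1$ and $e_s$ must meet $B$,
so their classes are $1$ and $s$ in some order. The other edges have only
interior nodes. Consecutive edges must share a node, and $s\ge3$. Hence
$e_1,\dots,e_s$ is one of the chosen paths, traversed in one of its two
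directions.

For such a path $u_0,\dots,u_s$, traversed from $L_a$ to $L_b$, we have
\[
\Delta_{e_1}\cdots\Delta_{e_s}
=-(\delta_{u_0}-\delta_{u_1})(\delta_{u_{s-1}}-\delta_{u_s})^\top .
\]
The two directions together contribute
$y_{a'}(u_0)y_{b'}(u_s)+y_{a'}(u_s)y_{b'}(u_0)$. By (R2), this vanishes unless
$(a',b')=(a,b)$. In that case it equals $1$ if $a\ne b$ and $2$ if $a=b$. Since
$q$ is odd, $\phi$ has the form required in Lemma \ref{gip}. As
$4^s\le N^{\beta/8}$ and $q^2\le4N^{\beta/8}$, averaging gives
\[
|\Ee\exp(2\pi\mathrm i\,\phi/q)|\le\exp(-2N^{\beta/4})+\exp(-N^{\beta/2})
\le\exp(-N^{\beta/4}).
\]
For the comparison law these Fourier coefficients vanish, and the remaining
ones agree. By Fourier inversion, the point masses of the two laws differ by at
most $\exp(-N^{\beta/4})$. There are at most $q^{2w|A|^2}\le\exp(\log^8N)$
points.
\end{pf}

\begin{proposition}\label{oneminor}
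Let $c_1=\beta^2/3000$, and let $I,J\subset K$ with $|I|=|J|$. On the event that
$K$ is regular,
\[
\Pp\big(I,J\text{ are linked and }D_{IJ}\equiv0\mid\mathcal E\big)
\le\exp(-c_1\log^2N).
\]
\end{proposition}

\begin{pf}
Put $M=\Id-\zeta\Delta$ and $F=M^{-1}=\sum_{\ell\ge0}\zeta^\ell\Delta^\ell$. By
\eqref{jacobi}, $D_{IJ}\equiv0$ is equivalent to $\det F_{IJ}=0$.

\emph{Step 1: reduction to $A$.} Let $S=A\cup Y$ and
$\Pi=-M_{YY}^{-1}M_{YA}$. By (R1), the rows of $M$ indexed by $Y$ are
determined by $\mathcal E$ and supported in $S$. These rows of the equation
$MF=\Id$, together with symmetry, give
\begin{equation}\label{schur}
F_{SS}=\Psi(F_{AA}),\qquad
\Psi(Z)=\begin{pmatrix}Z&Z\Pi^\top\\ \Pi Z&M_{YY}^{-1}+\Pi Z\Pi^\top\end{pmatrix}.
\end{equation}
Thus $\det F_{IJ}=Q(F_{AA})$, where $Q(Z)=\det\Psi(Z)_{IJ}$ is a polynomial over
$\mathbb Q(\zeta)$ in the entries $Z_{ab}$, $a\le b$, of a symmetric matrix. It
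is determined by $\mathcal E$. Each variable enters $\Psi$ through a matrix of
rank at most two, so $Q$ has degree at most two in each variable.

\emph{Step 2: $Q$ is nonzero.} Let $\Gamma$ be the forest on $S$ formed by the
edges meeting $Y$. A path of $G$ can leave or enter $S$ only through $A$.
Deleting the nodes outside $S$ therefore turns a linkage in $G$ into a linkage
in $\Gamma$ augmented by all pairs of $A$. If this augmented graph has no
linkage, there is nothing to prove. Otherwise choose a minimal set $E$ of pairs
of $A$ such that $\Gamma+E$ has one. This linkage is unique by Lemma
\ref{linkage}.

Let $\tilde M$ be obtained from $M_{SS}$ by replacing its $A\times A$ block with
$\Id$ minus $\zeta$ times the adjacency matrix of $E$. Since $\tilde M=\Id$ at
$\zeta=0$, its principal minors are nonzero. Lemma \ref{linkage} and
\eqref{jacobi} give $\det(\tilde M^{-1})_{IJ}\ne0$. The derivation of
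\eqref{schur} also gives $\tilde M^{-1}=\Psi((\tilde M^{-1})_{AA})$. Hence
$Q\ne0$. If $A$ is empty, this finishes the proof.

\emph{Step 3: reduction modulo $q$.} Multiply $Q$ by a nonzero element of
$\mathbb Q(\zeta)$ so that it lies in $\mathbb Z[\zeta,Z]$ and its coefficients
have greatest common divisor one. Its reduction $\bar Q$ modulo $q$ is nonzero.
Modulo $q$,
\[
F_{AA}=Z_0+\zeta^{2h+w}\Theta,\qquad
\Theta_{ab}=\sum_{i\ge0}\sigma^{w+i}_{ab}\zeta^i ,
\]
where $Z_0$ is determined by $\mathcal E$ and $\sigma^-$. For each value of
$\sigma^-$, the expression $\bar Q(Z_0+\zeta^{2h+w}\Theta)$ is a nonzero
polynomial in the entries of $\Theta$. Divide it by the largest power of
$\zeta$ that divides it, and call the result $P$.

If $\det F_{IJ}=0$, then $P(\Theta)\equiv0\bmod\zeta^w$. This last event depends
only on $(\sigma^-,\sigma^+)$. There are at most $\log^6N$ variables, so Lemmas
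\ref{uniform} and \ref{smallball} bound its probability by
$\exp(-N^{\beta/5})+2q^{-w/4}\le\exp(-c_1\log^2N)$.
\end{pf}

\section{Identifiability}

\subsection{Identifiability on an arbitrary network}

We begin with the exact form of the identifiability theorem of \cite{CHK}.

\begin{theorem}\label{criterion}
For any graph, any $T>0$ and $2\le2k\le N$, the set $O$ identifies $k$ sources
if and only if
\begin{equation}\label{rank}
\begin{array}{c}
\text{for every $J\subset V$ with $|J|=2k$,}\\
\text{there is $I\subset O$ with $|I|=2k$ and $D_{IJ}\not\equiv0$.}
\end{array}
\end{equation}
Moreover, fix $T^0\in(0,T)$ and consider the forces in $\mathcal A_k$ that
vanish on $(T^0,T)$. The records determine the whole triple $(X_0,X_1,f)$ if and
only if \eqref{rank} holds and $O$ is strategic.
\end{theorem}

\begin{pf}
Assume \eqref{rank}, and let $X$ be the difference of two solutions with the
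same records. Its force is supported in a set $J$ of $2k$ nodes. Choose $I$ as
in \eqref{rank}. Since $X_I=0$,
\[
(\partial_t^2\Id-\Delta)_{V\setminus J,\,V\setminus I}\,X_{V\setminus I}=0 .
\]
Applying the adjugate matrix gives $D_{IJ}(\partial_t^2)X=0$ in the sense of
distributions, so $X$ is analytic. If the initial data agree, the same argument
applies on $(-\infty,T)$ after extending $X$ by zero. Then $X=0$ and the forces
agree.

Suppose instead that $O$ is strategic and both forces vanish after $T^0$. On
$(T^0,T)$, $X$ is a sum of terms
$\cos(\omega t)u_\omega+\omega^{-1}\sin(\omega t)v_\omega$, where
$u_\omega,v_\omega\in\ker(\Delta+\omega^2\Id)$ and the term for $\omega=0$ is
$u_0+tv_0$. These functions of $t$ are linearly independent. Hence all
$u_\omega,v_\omega$ vanish on $O$, and so they are zero. Analyticity gives $X=0$
on $(0,T)$.

Conversely, suppose that \eqref{rank} fails for some $J$. The columns of
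$R_{OJ}$ are then dependent over $\R(z)$. Clearing denominators gives polynomial
vectors $x(z)$ and $g(z)\ne0$ with $(z\Id-\Delta)x=g$, $x_O=0$, and $g$
supported in $J$. Take a nonzero $\psi\in C_c^\infty(0,T^0)$. The state
$x(\partial_t^2)\psi$ has zero initial data and zero records. Its force
$g(\partial_t^2)\psi$ is nonzero because $\psi$ is not analytic. Splitting $J$
into two halves writes this force as a difference of two elements of
$\mathcal A_k$, which have the same records. Finally, an eigenvector vanishing
on $O$ is an initial state with zero records.
\end{pf}

\begin{remark}\rm
For $k=1$ and $O=I=\{i,j\}$, the third hypothesis of \cite[Theorem 4.3]{CHK}
says that $D_{IJ}(-n^2\pi^2/T^2)\ne0$ for all pairs $J$, where $n$ is the chosen
Fourier index. It implies \eqref{rank}. Conversely, \eqref{rank} implies it for
all but finitely many $n$. All the other hypotheses of that theorem can thus be
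dropped. If they are kept, the initial state need not be known. Also, fewer
than $2k$ nodes never identify $k$ sources.
\end{remark}

\subsection{Identifiability on a random network}

Give the pairs of $V$ independent labels, uniform in $[0,1]$, and let $G_m$
consist of the $m$ pairs with the smallest labels. This is the
Erd\H os--R\'enyi process. Our main result is the following.

\begin{theorem}\label{main}
There are absolute constants $c,d_0,N_0>0$ with the following property. For
$N\ge N_0$ and $d_*\ge d_0$, with probability at least
$1-2\exp(-d_*/50)-N^{-1/3}$, every graph $G_m$ with $\bar d:=2m/N\ge d_*$ and
$m\le\frac12\binom N2$ satisfies both assertions below.
\begin{enumerate}
\item For all $I,J\subset V$ with $|I|=|J|\le c\min(\bar d,\log N)$, we have
$D_{IJ}\not\equiv0$ if and only if $I$ and $J$ are linked.
\item For all $O\subset V$, all $T>0$ and all $k\ge1$ with
$2k\le c\min(\bar d,\log N)$, the set $O$ identifies $k$ sources if and only if
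every set of $2k$ nodes is linked to a subset of $O$.
\end{enumerate}
\end{theorem}

To apply Proposition \ref{oneminor}, we must enlarge $I\cup J$ to a regular set
without introducing too many choices. Put
\[
c_0=c_1/4,\qquad r=c_0\min(d,\log N).
\]
Suppose that $h\ge1$. An \emph{ear} of a graph $H$ is a walk $u_0,\dots,u_\ell$,
$1\le\ell\le2h+1$, with distinct edges not in $H$, such that $u_0\in V(H)$, the
nodes $u_1,\dots,u_{\ell-1}$ are distinct and outside $H$, and
$u_\ell\in V(H)\cup\{u_1,\dots,u_{\ell-1}\}$. A \emph{skeleton} with root $W$ is
obtained from the edgeless graph on $W$ by adding ears successively.

If $|W|\le2r$, a skeleton with at most $4r$ ears has at most $\log^3N$ nodes. At
each step of its construction there are at most $N^{\ell-1}\log^6N$ possible
ears of length $\ell$. For $p\le4d/N$ we have
$\sum_{\ell\le2h+1}N^{\ell-1}p^\ell\log^6N\le N^{-0.9}$, because
$(4d)^{2h+1}\le d^{6h}\le N^{0.06}$. Summing over the skeletons with root $W$
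and $j\le4r$ ears, we obtain
\begin{equation}\label{count}
\sum_H\Pp\big(H\subset G(N,p)\big)\le N^{-0.9j}.
\end{equation}

\begin{lemma}\label{structure}
Let $h\ge1$. Let $G^-$ and $G^+$ consist of the pairs with labels at most
$d/(2N)$ and $4d/N$ respectively. With probability at least
$1-\exp(-d/50)-N^{-0.4}$, the following holds for all graphs
$G^-\subset G\subset G^+$ and all $W$ with $1\le|W|\le2r$: $G$ contains a
skeleton with root $W$ and at most $4r$ ears whose node set is regular in $G$.
\end{lemma}

\begin{pf}
Put $n_*=80(\log N)/d$. We first check four properties.
\begin{enumerate}
\item[(a)] For $1\le|W|\le2r$, $G^+$ contains no skeleton with root $W$ and
$2|W|$ ears.
\item[(b)] Every ball of radius $h$ in $G^+$ has at most $N^{3/4}$ nodes.
\item[(c)] If $G^+[U]$ is connected and $n_*\le|U|\le N/2$, then at least
$d|U|/8$ edges of $G^-$ leave $U$.
\item[(d)] Suppose that $G^+[U]$ is connected and contains a cycle, that
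$|U|\le N/2$, and that $U'\subset U$ has $|U'|\ge|U|/2$. Then at least $d/16$
edges of $G^-$ join $U'$ to $V\setminus U$.
\end{enumerate}

By \eqref{count}, (a) fails with probability at most $\sum_{n\ge1}N^{-0.8n}$.
The expected number of ordered pairs at distance at most $2h$ in $G^+$ is at
most $2N(4d)^{2h}\le2N^{1.04}$. A failure of (b) gives $N^{3/2}$ such pairs, so
it has probability at most $2N^{-0.46}$.

For (c) and (d), the pairs inside $U$ are independent of those leaving $U$. The
expected number of trees on $n$ nodes in $G^+$ is at most
$\binom Nn n^{n-2}(4d/N)^{n-1}\le N(4\mathrm ed)^n$. For $|U|=n\le N/2$, the
number of edges of $G^-$ leaving $U$ has mean at least $dn/4$. Hence (c) fails
with probability at most
\[
\sum_{n\ge n_*}N(4\mathrm ed)^n\exp(-dn/32)
\le\sum_{n\ge n_*}N\exp(-dn/40)\le2/N .
\]
A set of $n$ nodes carries at most $n^n$ connected graphs with $n$ edges, and it
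has $2^n$ subsets. The number of edges counted in (d) has mean at least $dn/8$.
Hence (d) fails with probability at most
\[
\sum_{n\ge3}(8\mathrm ed)^n\exp(-dn/64)\le\exp(-d/50).
\]

Now assume (a)--(d) and fix $G$ and $W$. Starting from $W$, add ears contained
in $G$ as long as possible. By (a), this stops at a skeleton $H$ with fewer than
$4r$ ears. Let $K=V(H)$. By (b), $|B|\le N^{3/4}\log^3N\le N/4$. Each ear
increases the sum below by at most two, so
\begin{equation}\label{excess}
\sum_{v\in K}\max(\deg_Hv-2,0)\le8r\le d/16-2 .
\end{equation}

Take a breadth-first search forest of $B$ rooted at $K$, with trees
$\mathcal T_v$, $v\in K$. Every edge of $G[B]$ lies in $H$ or in one of these
trees. Indeed, any other edge would give an ear: descend from $K$ to one of its
ends, cross it, and ascend until reaching $K$ or a node already visited. Let $A$
be the set of $v\in K$ whose tree has depth $h$, and let $Y$ be the union of the
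node sets of the other trees.

We prove (R1). The nodes of $Y$ are at distance less than $h$ from $K$. All
their edges therefore lie in $G[B]$, and their neighbors lie in $A\cup Y$.
Suppose that the edges meeting $Y$ contain a cycle $C$. It lies in $H$, and no
two consecutive nodes of $C$ belong to $A$. Let $U'$ be the union of the node
sets of $\mathcal T_v$ for $v\in V(C)\setminus A$, and let $U=V(C)\cup U'$. Then
$|U'|\ge|U|/2$. An edge from $U'$ to $V\setminus U$ is an edge of $H$ that meets
$C$ and does not belong to $C$. By \eqref{excess} there are fewer than $d/16$
such edges, contradicting (d).

We prove (R2). For $a\in A$, let $L_a$ be level $h$ of $\mathcal T_a$. For
$u\in L_a$ and $b\in K$, the entry $(\Delta^h)_{ub}$ counts the paths of length
$h$ from $u$ to $b$. There is one if $b=a$ and none otherwise. Let $n_i\ge1$ be
the size of level $i$, and let $U_i$ be the union of levels $0,\dots,i$. For
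$i<h$, exactly $n_{i+1}+\deg_Ha$ edges leave $U_i$. If $i+1\ge n_*$, then (c)
and \eqref{excess} give
\[
n_{i+1}\ge d|U_i|/8-d/16\ge dn_i/16 .
\]
Hence $n_h\ge(d/16)^{h-n_*}$, a bound that is trivial when $h\le n_*$. For large
$d_0$ we have $d/16\ge d^{2/3}$ and $n_*\le\beta\log N/(2\log d)$. Since
$h+1>2\beta\log N/\log d$, we obtain
$d|L_a|\ge(d/16)^{h+1-n_*}\ge N^\beta$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
Let $c=c_0/2$ and $p_m=m/\binom N2$. Divide the relevant values of $m$ into
blocks $d\le Np_m<2d$, where $d=2^id_*$, $i\ge0$. There are at most $\log_2N$
nonempty blocks, and in each of them $c\min(\bar d,\log N)\le r$.

Fix a block. Call a graph \emph{bad} if there are linked sets $I,J$ with
$1\le|I|=|J|\le r$ and $D_{IJ}\equiv0$, such that the graph contains a skeleton
$H$ with root $I\cup J$, at most $4r$ ears, and regular node set. When $h=0$,
only the edgeless skeleton is allowed. For fixed $H$, the event $H\subset G$ is
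determined by the information $\mathcal E$ associated with $K=V(H)$.
Proposition \ref{oneminor} and \eqref{count} therefore give, for $m$ in the
block,
\[
\Pp\big(G(N,p_m)\text{ is bad}\big)\le2(N+1)^{2r}\exp(-c_1\log^2N)
\le\exp(-\tfrac13c_1\log^2N).
\]
The most likely number of edges of $G(N,p_m)$ is $m$, so it has probability at
least $N^{-2}$. Conditioning on this value gives the law of $G_m$. Hence the
probability that some $G_m$ is bad for its block is at most
$N^4\exp(-\frac13c_1\log^2N)$.

In a block with $h\ge1$, Chernoff's bounds give $G^-\subset G_m\subset G^+$ for
all its $m$, except with probability exponentially small in $N$. Lemma
\ref{structure} then supplies a skeleton with regular node set for every root
$I\cup J$. When $h=0$, the set $I\cup J$ is itself regular. Summed over all
blocks, the exceptional probabilities are at most $2\exp(-d_*/50)+N^{-1/3}$.

Outside these events, linked sets of size at most $r$ have $D_{IJ}\not\equiv0$,
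since otherwise $G_m$ would be bad. The converse holds on every graph by Lemma
\ref{linkage}. This proves assertion 1, and assertion 2 follows from Theorem
\ref{criterion}.
\end{pf}

\subsection{Appropriate observation nodes}

For a single source we obtain the placement rule suggested in \cite{CHK}, now as
an equivalence.

\begin{corollary}\label{joints}
Let $d_*=d_*(N)\to\infty$. With probability tending to one, for all
$d_*N/2\le m\le\frac12\binom N2$ and all $O\subset V$, the set $O$ identifies one
source on $G_m$ if and only if, for every node $v$, each component of $G_m-v$
contains a node of $O$.
\end{corollary}

\begin{pf}
By Menger's theorem, a pair $J$ is linked to a subset of $O$ unless some node
$v$ meets all paths from $J$ to $O$. If $v$ does so, a node of $J\setminus\{v\}$
lies in a component of $G_m-v$ that misses $O$. Conversely, if $u$ lies in such
a component, then $v$ meets all paths from $\{u,v\}$ to $O$. Now apply Theorem
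\ref{main}.
\end{pf}

The next result gives the exact time from which the placement no longer matters.

\begin{corollary}\label{hitting}
Fix $k\ge1$. With probability tending to one, for all $m\le\frac12\binom N2$,
the following are equivalent: every set of $2k$ nodes identifies $k$ sources on
$G_m$; the minimum degree of $G_m$ is at least $2k$.
\end{corollary}

\begin{pf}
Suppose that $u$ has fewer than $2k$ neighbors. Choose sets $O$ and $J$ of size
$2k$ such that $u\notin O$ and $J$ contains $u$ and its neighbors. They are not
linked, so $O$ fails by Lemma \ref{linkage} and Theorem \ref{criterion}.

For the converse we use two facts that hold with probability tending to one.
The process becomes $2k$-connected at the moment its minimum degree reaches $2k$
\cite{BT}, and it has isolated nodes as long as $2m/N\le\frac12\log N$
\cite{Bol}. In a $2k$-connected graph, any two sets of $2k$ nodes are linked.
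Apply Theorem \ref{main} with $d_*=\frac12\log N$.
\end{pf}

\begin{remark}[Sharpness]\label{sharp}\rm
Let $u,a,v,b$ be a four-cycle with $u$ and $v$ not adjacent. Let $I$ be the set
of neighbors of $u$ or $v$, and let $J=(I\setminus\{a,b\})\cup\{u,v\}$. These
sets are linked by $au$, $bv$ and paths of length zero. However,
$x=\delta_u-\delta_v$ vanishes on $I$, and $(z\Id-\Delta)x$ is supported in $J$.
Thus $D_{IJ}\equiv0$.

At any fixed mean degree $\bar d>0$, some component is a four-cycle with
probability bounded away from zero, since the number of such components is
asymptotically Poisson with mean $\bar d^{\,4}\exp(-4\bar d)/8$. Assertion 1
then fails with $|I|=2$, and the rule of Corollary \ref{joints} fails for
$O=V\setminus\{u,v\}$. The assumption $d_*\to\infty$ is therefore needed.

If $\bar d\to\infty$ and $\bar d=O(\log N)$, a four-cycle exists with
probability tending to one. The expected number of four-cycles having a chord or
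a node of degree above $2\bar d$ tends to zero. So the equivalence in assertion
1 fails for some $|I|\le4\bar d$. In this range, the size bound in assertion 1
is optimal up to the constant $c$.
\end{remark}

\section{Identification}

When $O$ identifies one source, that source can be localized without estimating
$X(T)$ or choosing a Fourier index. We use the cross-relation idea of blind
channel identification \cite{XLTK}. Let
\[
\Phi(t)=\sum_{\ell\ge0}\frac{t^{2\ell+1}}{(2\ell+1)!}\,\Delta^\ell ,
\]
whose Laplace transform at $\tau>0$ is $R(\tau^2)$. Let $\tilde x_i$ be the
record at $i$ minus the contribution of the known initial data. For
$f=\lambda\delta_s$ we have $\tilde x_i=\Phi_{is}*\lambda$, where $*$ denotes
convolution on $(0,t)$.

\begin{proposition}
Suppose that $O$ identifies one source, and let $f=\lambda\delta_s$ with
$\lambda\ne0$ in $L^2(0,T)$. Then $s$ is the only node $v$ for which
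\begin{equation}\label{test}
\Phi_{jv}*\tilde x_i=\Phi_{iv}*\tilde x_j\quad\text{in }(0,T),
\qquad\text{for all }i,j\in O .
\end{equation}
Moreover, $\lambda$ is the unique solution in $L^2(0,T)$ of
$\Phi_{is}*\lambda=\tilde x_i$, for any $i\in O$ with $\Phi_{is}\not\equiv0$.
\end{proposition}

\begin{pf}
Titchmarsh's theorem \cite{Tit} states that if $g,\lambda\in L^1(0,T)$ and
$g*\lambda=0$ in $(0,T)$, then $g$ and $\lambda$ vanish almost everywhere on
initial intervals whose lengths sum to at least $T$. Convolution with a nonzero
analytic function is thus injective. This proves the last assertion.

The difference of the two sides of \eqref{test} is $g*\lambda$, with
$g=\Phi_{jv}*\Phi_{is}-\Phi_{iv}*\Phi_{js}$. If $v=s$, then $g=0$. If $v\ne s$,
the analytic function $g$ has Laplace transform
$\pm\det R(\tau^2)_{\{i,j\},\{s,v\}}$ for $i\ne j$. By Theorem \ref{criterion},
this is not identically zero for some $i,j\in O$, so \eqref{test} fails.
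\end{pf}

\section{Conclusion}

On any graph, identifiability of $k$ sources is equivalent to the rank condition
\eqref{rank}. On unweighted random graphs of diverging mean degree $\bar d$ and
density at most $1/2$, and for $2k\le c\min(\bar d,\log N)$, we proved that with
high probability this condition depends only on disjoint paths. This yields an
exact placement rule for one source. For fixed $k$, it also yields the exact
time from which any $2k$ sensors suffice.

These results concern uniqueness from exact records on large graphs. We have not
optimized the constants or estimated the effect of noise. We do not know whether
the bound $\log N$ can be removed from Theorem \ref{main} for denser graphs.

\section*{Appendix}

\begin{pf}[Proof of Lemma \ref{linkage}]
1. Expand the determinant over the bijections
$\pi:S\setminus J\to S\setminus I$. Following $\pi$ from the nodes of $I$ gives
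a linkage $\mathcal P$ from $I$ to $J$, and $\pi$ permutes the set
$S_{\mathcal P}$ of the remaining nodes. This gives the classical path expansion
\[
\det M_{S\setminus J,\,S\setminus I}
=\sum_{\mathcal P}\pm\Big(\prod_{uv\in\mathcal P}M_{uv}\Big)
\det M_{S_{\mathcal P}S_{\mathcal P}},
\]
from which both claims follow.

2. Let $e\in E$. By minimality and Menger's theorem, a set $C$ of fewer than
$|I|$ nodes meets all paths from $I$ to $J$ in $\Gamma+E-e$. Every linkage in
$\Gamma+E$ has a path avoiding $C$, and this path must use $e$. It crosses $e$
from an end connected to $I$ in $\Gamma+E-e-C$ to an end connected to $J$ in
that graph. No node is connected there to both $I$ and $J$. Hence all linkages
use $e$ in the same direction. Regard two linkages as flows, with one unit along
each path. Their difference is a circulation supported in the forest $\Gamma$,
so it is zero.
\end{pf}

\begin{pf}[Proof of Lemma \ref{smallball}]
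Let $\val$ denote the order of vanishing at $\zeta=0$. First let $g$ be a
polynomial in one variable, of degree at most two and not divisible by $\zeta$,
and let $j\ge1$. The solutions of $\val g\ge j$ lie in at most two classes
modulo $\zeta^{\lceil j/2\rceil}$. Otherwise, Lagrange interpolation at three
incongruent solutions would show that all coefficients of $g$ have order at
least $j-2(\lceil j/2\rceil-1)\ge1$. Thus
$\Pp(\val g(\Theta_1)\ge j)\le2q^{-j/2}$, and
\[
\Ee\,q^{\val g(\Theta_1)/4}\le1+2\sum_{j\ge1}q^{-j/4}\le1+4q^{-1/4}.
\]

Now substitute the variables of $P$ one at a time. Let $\nu_i$ be the least
order of a coefficient after $i$ substitutions, so that $\nu_0=0$ and
$\nu_n=\val P(\Theta)$. Given the first $i-1$ substitutions, some monomial in
$\Theta_{i+1},\dots,\Theta_n$ has a coefficient $\zeta^{\nu_{i-1}}g(\Theta_i)$
with $g$ as above. Hence $\nu_i\le\nu_{i-1}+\val g(\Theta_i)$, which is almost
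surely finite. By induction, $\Ee\,q^{\nu_n/4}\le(1+4q^{-1/4})^n$. Markov's
inequality gives the result.
\end{pf}

\begin{pf}[Proof of Lemma \ref{gip}]
Let $\tilde\xi^i$ be independent copies of the $\xi^i$. Apply the
Cauchy--Schwarz inequality $s$ times. The $i$th application replaces the phase
by the difference of its values at $\xi^i$ and $\tilde\xi^i$, which removes
$\phi_i$. We obtain
\[
|\Ee\exp(2\pi\mathrm i\,\phi/q)|^{2^s}\le
\Ee\exp\Big(\frac{2\pi\mathrm i\,\alpha}{q}
\sum_{j=1}^\kappa\prod_{i=1}^s(\xi^i_j-\tilde\xi^i_j)\Big).
\]
The $\kappa$ products are independent. Each is zero with probability
$1-2^{-s}$, and is otherwise a uniform sign. The right hand side therefore
equals $\big(1-2^{-s}(1-\cos(2\pi\alpha/q))\big)^\kappa$. Since
$1-\cos(2\pi\alpha/q)\ge8/q^2$, taking the $2^s$th root proves the lemma.
\end{pf}

\end{document}
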